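\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\qed}{\hspace*{\fill} $\blacksquare$}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\title{Drift of the Incremental Mean in Graph Spaces and the Worst Case of
Greedy-Neighbor-Joining and Progressive Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A running average of vectors never leaves a ball that contains the data. A running average of graphs can, because every graph is aligned before it is averaged. We determine how far it can go: for $n$ graphs in a ball of radius $r$, the largest possible distance from the center is $(1+o(1))\,r\ln n$. We then show that Greedy-Neighbor-Joining, which averages a sample in order of increasing distance from its medoid, has worst-case approximation ratio $(2+o(1))\ln^2 n$. Progressive alignment along a single-linkage tree has ratio $\Omega(n^{0.77})$. No order or guide tree has ratio above $9n$, and this is tight up to a constant factor. All lower bounds hold for undirected graphs with scalar weights.
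\end{abstract}

\tableofcontents

\section{Introduction}

The mean of a set of vectors can be assembled from weighted means of two vectors at a time. The result does not depend on the order of these steps, and every intermediate result lies in the convex hull of the data. This suggests a way to average objects that cannot be added, provided that we can interpolate between two of them.

For graphs, interpolation means matching the nodes optimally and averaging the matched attributes. We call this operation \emph{fusion}. Jain \cite{Jain2015} compares seven algorithms for approximating a sample mean of graphs. Three of them consist of $n-1$ fusions and differ only in the schedule. The Incremental-Arithmetic-Mean (IAM) adds the graphs one by one. Greedy-Neighbor-Joining (GNJ) first sorts them by distance from a medoid. Progressive-Alignment-Construction (PAC) follows a single-linkage tree. The experiments in \cite{Jain2015} show that the schedule affects the solution, but no bound on solution quality is given. This raises the following questions:
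\begin{enumerate}
\itemsep0em
\item[(Q1)] How much can a bad schedule cost?
\item[(Q2)] How far can an incremental mean drift away from the graphs it averages?
\item[(Q3)] Does it ensure a good solution to fuse similar graphs first, as GNJ and PAC do?
\end{enumerate}

We measure solution quality by the ratio of the attained sum of squared distances to the optimal one. The results are of two kinds:
\begin{enumerate}
\item \emph{Geometry}: The incremental mean of $n$ graphs from a ball of radius $r$ can reach distance $(1+o(1))\,r\ln n$ from the center, and no more. This answers (Q2).
\item \emph{Algorithms}: The worst schedule has ratio $\Theta(n)$, which answers (Q1). The worst-case ratio of GNJ is $(2+o(1))\ln^2 n$, and that of PAC is at least of order $n^{\theta}$ with $\theta=\log_2(1+1/\sqrt2)=0.7715\ldots$ Thus the answer to (Q3) is negative. In comparison, the medoid itself has ratio at most $2$.
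\end{enumerate}
We do not determine the exact order for PAC. It lies between $n^\theta$ and $n$.

Section \ref{sec:spaces} defines graph spaces and the algorithms. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusion} concludes. The Appendix contains the constructions and proofs.

\subsection{Related Work}

\paragraph*{Theory.}
In geodesic spaces, the incremental mean is known as the inductive mean or iterated barycenter. Sturm \cite{Sturm2003} proved a law of large numbers for it under nonpositive curvature. There, balls are convex and no drift occurs. Stability under positive upper curvature bounds is studied in \cite{BBS2026}. Graph spaces have nonnegative curvature and in general no upper curvature bound. For Wasserstein spaces, which share these features, Backhoff-Veraguas et al.\ \cite[Prop.~3.2]{BFRT2025} show that a step of size $\eta$ towards an independently drawn measure multiplies the expected Fr\'echet function by at most $1+\eta^2$. Their argument needs independence and does not apply to sorted data.

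Our lower bounds are first built in flat orbifolds and then moved to graph spaces. Zolotov \cite{Zolotov2019} showed that compact flat orbifolds, quotients of Euclidean spaces by finite groups, and Wasserstein spaces contain the same finite metric spaces up to arbitrarily small distortion. Lemma \ref{lem:transfer} is a statement in this spirit that also preserves fusions.

\paragraph*{Algorithms.}
The fusion algorithms considered here are described in \cite{JO2009,Jain2015}. Progressive alignment comes from sequence analysis \cite{FD1987}. Guarantees for aligning all inputs to one of them are classical for sequences \cite{Gusfield1993} and for multidimensional assignment \cite{BCS1994}. The latter paper also analyzes recursive heuristics.

The closest earlier work is by von Lindheim \cite{vL2022}, whose greedy algorithm for multi-marginal optimal transport is IAM for discrete measures. He proves an upper bound of order $n^2$ and a lower bound of order $n$ on its ratio. Theorem \ref{thm:trees} closes this gap for equal weights and covers all guide trees. We know of no earlier analysis of the drift, of the medoid order, or of the single-linkage tree.

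Other approaches avoid successive fusion. Wang and Xie \cite{WX2025} give an approximation scheme for discrete Wasserstein barycenters based on linear programming. Mixon, Needham, and Willey \cite{MNW2026} study Fr\'echet means modulo finite groups, prove NP-hardness, and develop relaxations with optimality certificates.

\section{Graph Edit Kernel Spaces}\label{sec:spaces}

This section recalls the setting of \cite{Jain2015}.

\paragraph*{Attributed Graphs.}
A graph with $\nu$ nodes and attributes in $\R^d$ is described by a $\nu\times\nu$ matrix with entries in $\R^d$. The diagonal holds the node attributes, and a zero entry off the diagonal marks a non-edge. Node permutations act orthogonally on these matrices. We identify a graph $X$ with an orbit and call each $\vec X\in X$ a representation. The graph edit kernel metric is
\[
\delta(X,Y)=\min_{\vec Y\in Y}\norm{\vec X-\vec Y},
\]
where $\vec X\in X$ is arbitrary. A minimizer $\vec Y$ is \emph{optimally aligned} to $\vec X$. The closed ball with center $Z$ and radius $r$ is denoted by $\mathcal B(Z,r)$.

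\paragraph*{Sample Means.}
The sample Fr\'echet function of $X_1,\ldots,X_n$ is $F_n(Z)=\sum_i\delta^2(X_i,Z)$. Its minimizers are the \emph{sample means}, and its minimum $V_n$ is the \emph{sample variation}. A \emph{medoid} minimizes $F_n$ among the sample graphs.

\paragraph*{Fusion.}
A \emph{guide tree} is a rooted binary tree with leaves $1,\ldots,n$. We identify each of its nodes with the set of leaves below it. Leaf $i$ carries the graph $X_i$. If siblings $A,B$ of sizes $a,b$ carry the graphs $M_A,M_B$, we choose optimally aligned representations and let their parent carry the graph represented by
\[
\vec M_{A\cup B}=\frac{a\vec M_A+b\vec M_B}{a+b}.
\]
The output is the graph at the root.

\paragraph*{Algorithms.}
IAM starts with $\vec M_1=\vec Y_1\in X_1$. For $k\ge2$, it chooses $\vec Y_k\in X_k$ optimally aligned to $\vec M_{k-1}$ and sets
\[
\vec M_k=\vec M_{k-1}+\frac1k\left(\vec Y_k-\vec M_{k-1}\right).
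\]
GNJ runs IAM after sorting the sample by increasing distance from a medoid. PAC fuses along the tree obtained by single-linkage clustering of the sample.

\paragraph*{Conventions.}
The \emph{worst-case ratio} of an algorithm is the supremum of $F_n(M)/V_n$, where $M$ is its output. The supremum runs over all $\nu$ and $d$, all samples of size $n$ with $V_n>0$, and all ways of breaking ties. Our lower bounds use undirected graphs with $d=1$ and hold however ties are broken. We write $H_n=1+\frac12+\cdots+\frac1n$ and $H_0=0$.

\section{Worst-Case Behavior of Fusion}\label{sec:results}

This section answers (Q1)--(Q3).

\subsection{The Medoid as Baseline}

We begin with a well-known bound. Align representations $\vec X_i\in X_i$ optimally to a representation $\vec M$ of a sample mean. Then
\begin{equation}\label{eq:medoid}
\frac1n\sum_{j}F_n(X_j)\le\frac1n\sum_{i,j}\norm{\vec X_i-\vec X_j}^2\le2\sum_i\norm{\vec X_i-\vec M}^2=2V_n.
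\end{equation}
Hence a medoid has ratio at most $2$. The Majorize-Minimize-Mean (MMM) Algorithm of \cite{Jain2015} never increases $F_n$, so it inherits this bound when started at a medoid.

\subsection{Arbitrary Guide Trees}

The first result bounds the cost of any schedule.

\begin{theorem}\label{thm:trees}
The following holds:
\begin{enumerate}
\item For every sample and every guide tree, the output satisfies $F_n(M)\le9(\sqrt n-1)^2\,V_n$.
\item For all large $n$, there is an ordered sample on which IAM has ratio at least $n/5$.
\end{enumerate}
\end{theorem}

\proof Section \ref{proof:trees}. \qed

\bigskip

The second assertion is the analogue for graphs of the linear lower bound in \cite{vL2022} and is included for completeness. The proof of the first assertion uses only the triangle inequality and the decomposition of a sum of squares. It therefore also applies to discrete measures, with jointly distributed random vectors as representations. In that reading, it bounds the multi-marginal cost of the greedy algorithm of \cite{vL2022} with equal weights by $9n$ times the optimum.

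\subsection{Drift of the Incremental Mean}

In the example for Theorem \ref{thm:trees}, IAM starts at an outlier and stays there. The next result shows that IAM can also move away from a sample without outliers, and gives the exact rate.

\begin{theorem}\label{thm:drift}
Let $M_n$ denote the output of IAM.
\begin{enumerate}
\item If $X_1,\ldots,X_n\in\mathcal B(Z,r)$, then
\[
\delta(M_n,Z)\le r+r\sqrt{H_n^2+300H_n^{3/2}}=r\left(\ln n+O\big(\sqrt{\ln n}\big)\right).
\]
\item For every $\eta>0$ and all large $n$, there are graphs $Z$ and $X_1,\ldots,X_n\in\mathcal B(Z,1)$ with
\[
\delta(M_n,Z)\ge(1-\eta)\ln n.
\]
\end{enumerate}
\end{theorem}

\proof Sections \ref{proof:drift-upper} and \ref{proof:drift-lower}. \qed

\bigskip

The cause of the drift is that many representations of $Z$ can be about equally far from the current mean. Each new graph is aligned near one of them and pulls the mean sideways. Sideways moves in orthogonal directions add up in square and increase the distance to all these representations at once.

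The triangle inequality suffices for a bound of order $r\ln n$. The sharp constant needs two further facts. First, on average the mean moves by only $O(r\sqrt{\ln n})$ while the number of fused graphs doubles. Second, a Hardy-type inequality limits what can be gained by placing new graphs on the far side of $Z$.

\subsection{Greedy-Neighbor-Joining}

Sorting by distance from a medoid postpones the outliers, but it does not prevent drift. This leads to the main result.

\begin{theorem}\label{thm:gnj}
The worst-case ratio of GNJ is $(2+o(1))\ln^2n$.
\end{theorem}

\proof Section \ref{proof:gnj}. \qed

\bigskip

The proof shows that two losses can occur on the same sample. The medoid loses a factor $2$ against a sample mean, and the fusions lose a factor $\ln^2n$ against the medoid. In terms of sample dispersion, the performance measure of \cite{Jain2015}, the worst factor is $(\sqrt2+o(1))\ln n$.

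\subsection{Progressive-Alignment-Construction}

PAC also fuses means of large clusters with each other. Both of them may have drifted, and the drift can then grow by a constant factor at every level of the tree.

\begin{theorem}\label{thm:pac}
Let $\theta=\log_2(1+1/\sqrt2)$. There is a constant $c>0$ such that the worst-case ratio of PAC is at least $c\,n^\theta$ for all large $n$. The same holds if single linkage is replaced by average or complete linkage.
\end{theorem}

\proof Section \ref{proof:pac}. \qed

\subsection{Discussion}

\begin{center}
\begin{tabular}{ll}
\hline\hline
Algorithm & Worst-case ratio\\
\hline
Medoid, and MMM started at a medoid & at most $2$ (known)\\
GNJ & $(2+o(1))\ln^2n$\\
PAC & between $c\,n^{0.7715}$ and $9n$\\
Worst order or guide tree & between $n/5$ and $9n$\\
\hline\hline
\end{tabular}
\end{center}

The table summarizes the results for large $n$. The medoid, GNJ, and PAC all start from the same matrix of pairwise distances, yet their ratios are constant, polylogarithmic, and polynomial, respectively. Our examples have very many nodes and are highly structured. They rule out general guarantees and make no prediction about the datasets used in \cite{Jain2015}.

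\section{Conclusion}\label{sec:conclusion}

Repeated fusion can carry a mean of graphs far outside a ball that contains the sample. For the incremental mean, the largest drift is asymptotically $\ln n$ times the radius, and GNJ has worst-case ratio $(2+o(1))\ln^2n$. Along a linkage tree the drift can be polynomial, and no schedule loses more than a linear factor. Two problems remain open: the exact exponent for PAC, and the dependence of the drift on the number of nodes.

\appendix

\section{Construction of Graph Spaces}

A \emph{model} is a space $E=\R^D$ together with a group $\Gamma$ generated by finitely many maps $x\mapsto Ax+b$, where $A$ is a signed permutation matrix and $b\in\Q^D$. The translation parts of all elements of $\Gamma$ lie in $\frac1q\Z^D$ for some integer $q$. Hence a bounded set contains only finitely many points of each orbit. We put
\[
\delta_\Gamma(x,y)=\min_{g\in\Gamma}\norm{x-gy}.
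\]
Fusion in a model is defined as for graphs. A run along a guide tree is \emph{unambiguous} if the closest orbit point is unique at every fusion.

We may \emph{pad} a sample by appending coordinates on which $\Gamma$ acts trivially. Padding does not affect the run in the old coordinates, and it adds a Euclidean term to every squared distance.

\subsection{From Models to Graphs}

\begin{lemma}\label{lem:transfer}
Let $x_1,\ldots,x_n,z$ be points of a model. Suppose that the run on $x_1,\ldots,x_n$ along some guide tree is unambiguous with output $m$. For every $\eps>0$, there are undirected graphs $X_1,\ldots,X_n,Z$ with scalar attributes and the following property. For every output $M$ along the same tree, all distances between $X_1,\ldots,X_n,Z,M$ are within $\eps$ of the corresponding distances between $x_1,\ldots,x_n,z,m$.
\end{lemma}

\proof We may assume $D\ge2$.

\emph{Step 1: A finite group.} Let $L$ tend to infinity through the factorials. The translations in $\Gamma$ form a subgroup $\Lambda$ of finite index. The group $\frac1q\Z^D/\Lambda$ is finitely generated and abelian, so a given nonzero element is not divisible by $L$ once $L$ is large. Hence $\Lambda+L\Z^D$ and $\Lambda$ eventually agree on any given bounded set. The same follows for $\Gamma y+L\Z^D$ and $\Gamma y$, because $\Gamma y$ is a finite union of cosets of $\Lambda$. Define
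\[
\phi_L:\R^D\to\mathbb C^D,\qquad\phi_L(x)=\frac L{2\pi}\left(e^{2\pi ix_a/L}\right)_{a=1}^D.
\]
Let permutations, sign changes, and translations act on $\mathbb C^D$ by permutations, complex conjugations, and multiplications with $qL$-th roots of unity. Then $\Gamma$ acts through a finite orthogonal group $G_L$, and $\phi_L$ is equivariant. We have $\norm{\phi_L(x)-\phi_L(y)}\to\norm{x-y}$, and
\[
\tfrac2\pi\norm{x-y}\le\norm{\phi_L(x)-\phi_L(y)}\le\norm{x-y}\qquad\text{if }x-y\in[-L/2,L/2]^D.
\]

Write $v_L\approx x$ if $\norm{v_L-\phi_L(x)}\to0$. By Taylor's formula, this relation respects convex combinations. Suppose that $v_L\approx x$ and $v'_L\approx y$, and let $g_L\in G_L$ minimize $\norm{v_L-g_Lv'_L}$. Write $g_L\phi_L(y)=\phi_L(y_L)$ with $y_L\in\Gamma y+L\Z^D$ and $x-y_L\in[-L/2,L/2]^D$. By minimality,
\[
\norm{\phi_L(x)-\phi_L(y_L)}\le\delta_\Gamma(x,y)+o(1).
\]
So $y_L$ is bounded. It eventually lies in a finite subset of $\Gamma y$, and is therefore eventually a closest point of $\Gamma y$ to $x$. Thus distances converge. If the closest point $y^*$ is unique, then $g_Lv'_L\approx y^*$. By induction along the tree, the outputs for the sample $\phi_L(x_1),\ldots,\phi_L(x_n)$ are $\approx m$. Fix a sufficiently large $L$ and put $G=G_L$.

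\emph{Step 2: Graphs.} We use a variant of the Cayley color graph. Identify $\mathbb C^D$ with $\R^{2D}$ and take the node set $G\times\{1,\ldots,2D\}$. For $a<b$, join $(g,a)$ and $(h,b)$ by an edge of weight $K\cdot c(a,b,gh^{-1})$, where $c$ is an injective map to the positive integers. Given $v\in\R^{2D}$, assign the weight $(gv)_a/\sqrt{|G|}$ to node $(g,a)$. The resulting matrix $\iota(v)$ depends affinely and isometrically on $v$.

Let $\pi$ be a node permutation that preserves the edge weights. Since $2D\ge3$, the edge weights at $(g,a)$ determine $a$. Hence $\pi(g,a)=(\pi_a(g),a)$, and $\pi_a(g)\pi_b(h)^{-1}=gh^{-1}$ for $a<b$. It follows that $g^{-1}\pi_a(g)$ is a constant $\gamma\in G$. Conversely, each map $(g,a)\mapsto(g\gamma,a)$ preserves the edge weights and turns $\iota(v)$ into $\iota(\gamma v)$. Any other permutation changes some edge weight by at least $K$.

All vectors that occur have norm at most $L\sqrt D/2\pi$. For $K>L\sqrt D/\pi$, optimal alignments, distances, and fusions of the graphs are therefore exactly those in $\R^{2D}/G$. \qed

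\subsection{Gluing Points}

The next lemma merges a finite set of points into one orbit while keeping all other alignments expensive. Its proof uses the Magnus embedding \cite{Magnus1939}. The use of flows in graphs of large girth to control distances is related to the homology covers of \cite{AGS2012}.

\begin{lemma}\label{lem:glue}
Let $P=\{p_1,\ldots,p_n\}\subset\Q^D$ be affinely independent and let $B\subset\R^D$ be bounded. There is a model $(E,\Gamma)$ with $\R^D\subset E$ such that $P$ lies in one orbit and
\[
\norm{x-gy}^2\ge\dist(x,P)^2+\dist(y,P)^2\qquad\text{for all }x,y\in B,\ g\in\Gamma\setminus\{1\}.
\]
\end{lemma}

\proof
Let $Q$ be a finite group with elements $q_1,\ldots,q_n$. Form a bipartite graph on a left and a right copy of $Q$, in which edge $(v,i)$ joins the left vertex $v$ to the right vertex $vq_i$. Free groups are residually finite, so we can make the girth of this graph as large as we wish.

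Let $E=(\R^D)^Q$, and identify $\R^D$ with the block indexed by $1$. An element $w\in Q$ acts on $E$ by moving block $v$ to block $wv$. Put $g_i(\xi)=q_i\xi+p_i$, and let $\Gamma$ be generated by the maps $g_ig_j^{-1}$. Since $g_ig_j^{-1}(p_j)=p_i$, the set $P$ lies in one orbit.

A product $g=g_{i_1}g_{j_1}^{-1}\cdots g_{i_l}g_{j_l}^{-1}$ describes a walk with edge labels $i_1,j_1,\ldots,i_l,j_l$ from the left vertex $1$ to some left vertex $w$. Let $a_{v,i}$ be the net number of times the walk crosses edge $(v,i)$ from left to right. Then
\[
g(\xi)=w\xi+\sum_{v\in Q}v\Big(\sum_ia_{v,i}\,p_i\Big).
\]

Suppose that the support of $a$ contains a cycle. At each left vertex $v\notin\{1,w\}$ of this cycle, the integers $a_{v,i}$ sum to zero and do not all vanish. Block $v$ of $gy-x$ is then a nonzero vector of the discrete group generated by $P$. Its length is bounded below by a positive number that depends only on $P$. The assertion follows if the girth is large enough.

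Otherwise, the support is a forest whose leaves lie in $\{1,w\}$. If it is empty, then $w=1$ and $g=1$. If not, then $a$ is the unit flow along a simple path from $1$ to $w\ne1$. Blocks $1$ and $w$ of $gy-x$ are then $p_i-x$ and $y-p_j$ for some $i,j$, and the assertion follows again. \qed

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:trees}}\label{proof:trees}

\emph{Upper bound.} At a node $A$ of size $a$, the matrix $\vec M_A$ is the average of representations $\vec Y_i\in X_i$, $i\in A$. Whenever $\vec M_A$ is permuted, we permute these representations with it. The quantity $W_A=\sum_{i\in A}\norm{\vec Y_i-\vec M_A}^2$ satisfies
\begin{equation}\label{eq:ward}
W_{A\cup B}=W_A+W_B+\frac{ab}{a+b}\,\delta^2(M_A,M_B).
\end{equation}
Let $Z$ be any graph and $T_A=\sum_{i\in A}\delta^2(X_i,Z)$. Averaging the triangle inequality over $A$ gives
\begin{equation}\label{eq:center}
e_A:=\delta(M_A,Z)\le\sqrt{W_A/a}+\sqrt{T_A/a}.
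\end{equation}
We claim that $W_A\le9(\sqrt a-1)^2T_A$. This holds at the leaves. If it holds for siblings $A$ and $B$, then $e_A^2\le(3\sqrt a-2)^2T_A/a$, and likewise for $B$. By Cauchy--Schwarz, the last term of \eqref{eq:ward} is at most $be_A^2+ae_B^2$. By symmetry, it suffices to check the coefficient of $T_A$, that is,
\[
9(\sqrt a-1)^2+\frac ba(3\sqrt a-2)^2\le9\big(\sqrt{a+b}-1\big)^2.
\]
This is equivalent to $18/(\sqrt{a+b}+\sqrt a)\le12/\sqrt a-4/a$. For $a=1$, the left side is at most $18/(\sqrt2+1)<8$. For $a\ge2$, it is at most $9/\sqrt a$, and $4/a\le3/\sqrt a$. This proves the claim. At the root we have $F_n(M)\le W_A$, and $T_A=V_n$ if $Z$ is a sample mean.

\medskip

\emph{Lower bound.} Take the model $\R$ with translations by $2\Z$. Put $a_j=1-1/j$ and use the first $n$ terms of $0,a_1,-a_1,a_2,-a_2,\ldots$ The Euclidean running means are $m_{2j-1}=0$ and $m_{2j}=a_j/2j$. Since $a_j(1+1/2j)<1$, each term is the unique closest point of its orbit to the preceding mean. So the run of IAM is unambiguous, and $|m_n|\le1/n$. The Fr\'echet function equals $n-O(\ln n)$ at $m_n$ and is at most $1+2\sum_jj^{-2}<4.3$ at $z=1$. Lemma \ref{lem:transfer} completes the proof. \qed

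\subsection{Proof of Theorem \ref{thm:drift}, First Assertion}\label{proof:drift-upper}

For a run of IAM, define
\[
\sigma_k^2=\frac1k\sum_{i\le k}\norm{\vec Y_i-\vec M_k}^2,\qquad
\Delta_k=\sigma_k^2-\min_{i\le k}\norm{\vec Y_i-\vec M_k}^2,\qquad
\ell_k=\delta(X_k,M_{k-1}).
\]
We have $\sigma_1=0$ and $\Delta_k\ge0$. Equation \eqref{eq:ward} implies
\begin{equation}\label{eq:step}
\sigma_k^2-\sigma_{k-1}^2\le\frac1k\left(\ell_k^2-\sigma_{k-1}^2\right).
\end{equation}
We show that
\begin{equation}\label{eq:goal}
\sigma_N^2\le r^2\big(H_N^2+300H_N^{3/2}\big)\qquad\text{whenever }X_1,\ldots,X_N\in\mathcal B(Z,r).
\end{equation}
Together with \eqref{eq:center}, this gives the assertion.

\medskip

\emph{Step 1: A rough bound.} Let $d_1\le\cdots\le d_N$ be numbers with $\delta(X_k,Z)\le d_k$, and let $\bar d$ be their root mean square. For $i<k$, we have $\ell_k\le\norm{\vec Y_i-\vec M_{k-1}}+2d_k$. Choosing the best $i$ yields
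\begin{equation}\label{eq:rough}
\ell_k^2\le\sigma_{k-1}^2-\Delta_{k-1}+4d_k\sigma_{k-1}+4d_k^2.
\end{equation}
Chebyshev's sum inequality gives $\sum_kd_k/k\le\bar dH_N$ and $\sum_kd_k^2/k\le\bar d^{\,2}H_N$. By \eqref{eq:step} and \eqref{eq:rough}, the number $S=\max_{k\le N}\sigma_k$ satisfies $S^2\le4H_N(\bar dS+\bar d^{\,2})$. Hence
\begin{equation}\label{eq:S}
\max_{k\le N}\sigma_k\le5\bar dH_N.
\end{equation}

For the rest of this proof, we scale to $r=1$, take $d_k=1$, and write $H=H_N$. Then
\begin{equation}\label{eq:unit}
\ell_k\le7H_k,\qquad\ell_k^2\le\sigma_{k-1}^2+24H_k,\qquad
\sigma_k^2-\sigma_{k-1}^2\le\frac{24H-\Delta_{k-1}}k.
\end{equation}
Summing the last inequality shows that $\sum_{k=2}^N\Delta_{k-1}/k\le24H^2$.

\medskip

\emph{Step 2: The mean moves slowly.} For $i\le k\le N$, splitting the sum that defines $\sigma_k^2$ after $i$ terms gives
\[
k\sigma_k^2\ge i\sigma_i^2+i\norm{\vec M_i-\vec M_k}^2+(k-i)(\sigma_k^2-\Delta_k).
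\]
By \eqref{eq:unit}, we have $i(\sigma_k^2-\sigma_i^2)\le24H(k-i)$. Therefore $\norm{\vec M_i-\vec M_k}^2\le\frac ki(24H+\Delta_k)$. Since $\frac1k\sum_{i\le k}\sqrt{k/i}\le2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:slow}
\sum_{k=2}^N\sum_{i<k}\frac{\norm{\vec M_i-\vec M_{k-1}}}{k(k-1)}
\le2\sum_{k=2}^N\frac{\sqrt{24H+\Delta_{k-1}}}k\le2\sqrt{H\cdot48H^2}\le14H^{3/2}.
\end{equation}

\emph{Step 3: Reusing earlier alignments.} Fix $\vec Z\in Z$. Write $\vec Y_k=g_k(\vec Z+\vec A_k)$, where $g_k$ is a node permutation and $\norm{\vec A_k}\le1$. Put
\[
\vec U_k=g_k^{-1}(\vec Y_k-\vec M_k),\qquad
\bar{\vec U}_k=\frac1k\sum_{i\le k}\vec U_i,\qquad
\vec G_k=\vec U_k-\bar{\vec U}_{k-1}.
\]
Then $\vec U_1=0$ and $\norm{\vec U_k}\le\ell_k$ for $k\ge2$. For $i<k$, the matrix $g_i(\vec Z+\vec A_k)=\vec Y_i+g_i(\vec A_k-\vec A_i)$ represents $X_k$. Its distance from $\vec M_{k-1}$ is thus at least $\ell_k$. Expanding the square gives
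\[
\ell_k^2\le\norm{\vec Y_i-\vec M_{k-1}}^2+4+2\inner{\vec A_k-\vec A_i,\vec U_i}+4\norm{\vec M_i-\vec M_{k-1}}.
\]
We average over $i<k$, insert the result into \eqref{eq:step}, and sum over $k$. The inner products contribute twice the sum
\[
\sum_{k=2}^N\sum_{i<k}\frac{\inner{\vec A_k-\vec A_i,\vec U_i}}{k(k-1)}
=-\sum_{k=2}^N\frac{\inner{\vec A_k,\vec G_k}}k+\frac1N\sum_{i=1}^N\inner{\vec A_i,\vec U_i},
\]
where we used $\sum_{k=i+1}^N\frac1{k(k-1)}=\frac1i-\frac1N$. The last term is at most $7H$. With \eqref{eq:slow}, we obtain
\begin{equation}\label{eq:main}
\sigma_N^2\le\sum_{k=2}^N\frac2k\norm{\vec G_k}+18H+56H^{3/2}.
\end{equation}

\emph{Step 4: A Hardy-type inequality.} This step is a weighted relative of the fact that $\norm{I-C}=1$ for the Ces\`aro operator $C$ \cite{BHS1965}. We have
\[
\frac{k-1}{k^2}\norm{\vec G_k}^2=\frac1k\norm{\vec U_k}^2+\frac{k-1}k\norm{\bar{\vec U}_{k-1}}^2-\norm{\bar{\vec U}_k}^2.
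\]
The inequality of arithmetic and geometric means now gives
\[
\frac2k\norm{\vec G_k}\le\frac{H_k}{k-1}+\frac{k-1}{k^2H_k}\norm{\vec G_k}^2
\le\frac{H_k}{k-1}+\frac{\ell_k^2}{kH_k}+\frac{\norm{\bar{\vec U}_{k-1}}^2-\norm{\bar{\vec U}_k}^2}{H_k}.
\]
Sum the three terms on the right over $2\le k\le N$. The first sum is at most $H^2/2+2H$, because $H_k\le H_{k-2}+2$. The second is bounded by means of \eqref{eq:unit}. The third is nonpositive by partial summation, because $\bar{\vec U}_1=0$ and $1/H_k$ decreases. So \eqref{eq:main} implies
\[
\sigma_N^2\le\frac{H^2}2+100H^{3/2}+\sum_{k=2}^N\frac{\sigma_{k-1}^2}{kH_k}.
\]
If \eqref{eq:goal} holds for all smaller indices, the last sum is at most
\[
\sum_{k=2}^N\frac{H_{k-1}+300H_{k-1}^{1/2}}k\le\int_0^H\big(t+300\sqrt t\big)\,dt=\frac{H^2}2+200H^{3/2}.
\]
This proves \eqref{eq:goal} by induction on $N$. \qed

\subsection{Proof of Theorem \ref{thm:drift}, Second Assertion}\label{proof:drift-lower}

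Fix $0<\eps<1/10$ and let $n$ be large. We construct points $y_k\in\R^n$ whose running means $m_k$ chase a target $b_k$ that has orthogonal increments.

\medskip

\emph{Step 1: The sequence.} Put $y_1=m_1=b_1=2\eps e_1$. For $k\ge2$, let
\[
\bar c_k=\begin{cases}1&\text{if }\norm{m_{k-1}}\ge3/\eps\text{ and }k\le\eps n,\\ \eps&\text{otherwise.}\end{cases}
\]
Put $b_k=b_{k-1}+\gamma_ke_k$, where $\gamma_k\ge0$ is the least number with $c_k:=\norm{b_k-m_{k-1}}\ge\bar c_k$. Define
\begin{gather*}
u_k=\frac{b_k-m_{k-1}}{c_k},\qquad\ell_k=\norm{m_{k-1}}-\eps,\qquad s_k=\frac{\ell_k}k,\\
y_k=m_{k-1}+\ell_ku_k,\qquad m_k=m_{k-1}+s_ku_k,\qquad p_k=b_k+\norm{b_k}u_k.
\end{gather*}
Then $m_k$ is the average of $y_1,\ldots,y_k$.

The following properties hold by induction. We have $s_2=\eps/2$ and $\ell_{k+1}\le\ell_k+s_k$, so $s_{k+1}\le s_k\le\eps/2<c_k$. Thus $m_k$ lies on the segment from $m_{k-1}$ to $b_k$, and $0\le m_{k-1}\le m_k\le b_k$ coordinatewise. In particular, $\ell_k$ is nondecreasing and $\ell_k\ge\eps$. Finally, $c_2=\eps$ and
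\begin{equation}\label{eq:c}
c_{k+1}=\max\{c_k-s_k,\bar c_{k+1}\}\in[\eps,1],\qquad
\norm{b_{k+1}}^2-\norm{b_k}^2=c_{k+1}^2-(c_k-s_k)^2.
\end{equation}

\emph{Step 2: $y_k$ is close to $p_k$.} Put $w_k=b_k-m_{k-1}$ and $\kappa=1-s_k/c_k\in[0,1]$. Then
\[
\inner{w_{k+1},m_k}=\kappa\inner{w_k,m_{k-1}+(1-\kappa)w_k}\le\kappa\inner{w_k,m_{k-1}}+1-\kappa.
\]
As $\inner{w_2,m_1}=0$, we get $\inner{w_k,m_{k-1}}\le1$ and hence $\norm{b_k}^2\le\norm{m_{k-1}}^2+3$. If $\norm{m_{k-1}}\ge3/\eps$, it follows that $\norm{b_k}\le\norm{m_{k-1}}+\eps$. Otherwise $c_k=\eps$, and the same bound holds. Therefore
\begin{equation}\label{eq:close}
\ell_k\ge\norm{b_k}-2\eps,\qquad\norm{p_k-y_k}=c_k+\norm{b_k}-\ell_k\le c_k+2\eps.
\end{equation}

\emph{Step 3: Growth.} While $\norm{m_k}<3/\eps$, equation \eqref{eq:c} shows that $\norm{b_k}^2$ grows by at least $\eps s_k\ge\eps^2/k$ per step. So $\norm{m_{K-1}}\ge3/\eps$ for some $K$ that depends only on $\eps$. For $K\le k\le\eps n-1$, we have $c_k=c_{k+1}=1$, $\ell_k\ge(1-\eps)\norm{b_k}$, and $\norm{b_{k+1}}\le(1+\eps)\norm{b_k}$. This gives
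\[
\norm{b_{k+1}}-\norm{b_k}=\frac{s_k(2-s_k)}{\norm{b_{k+1}}+\norm{b_k}}\ge\frac{(1-\eps)(2-\eps)}{(2+\eps)k}\ge\frac{1-2\eps}k.
\]
Hence $\norm{m_k}\ge(1-2\eps)\ln n-O_\eps(1)$ for all $k\ge\eps n$. For large $n$, the steps $s_k$ with $\eps n<k\le2\eps n$ thus add up to more than $1$. By \eqref{eq:c}, we have $c_k=\eps$ for $k>2\eps n$.

\medskip

\emph{Step 4: No $p_i$ is closer to $m_k$ than the origin is.} Let $i\ge2$ and $k\ge1$. The vector $p_i$ is nonnegative and supported on the first $i$ coordinates. On these coordinates, $m_k\le b_n$ and $b_n$ agrees with $b_i$. Hence $\inner{p_i,m_k}\le\inner{p_i,b_i}$, and
\[
\norm{p_i-m_k}^2-\norm{m_k}^2\ge\norm{p_i-b_i}^2-\norm{b_i}^2=0.
\]

\emph{Step 5: Gluing.} Move each of the points $0,p_2,\ldots,p_n$ by less than $\eps$ to obtain an affinely independent set $P\subset\Q^n$. Step 4 gives $\dist(m_k,P)>\norm{m_k}-\eps$ for all $k$. Apply Lemma \ref{lem:glue} to $P$ and a bounded set that contains all points considered. For $g\ne1$, we obtain
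\[
\norm{m_{k-1}-gy_k}\ge\dist(m_{k-1},P)>\ell_k=\norm{m_{k-1}-y_k}.
\]
So the run of IAM on $y_1,\ldots,y_n$ is unambiguous with output $m_n$. Fix $z\in P$. Lemma \ref{lem:glue} also gives $\delta_\Gamma(m_n,z)\ge\dist(m_n,P)$. By \eqref{eq:close} and Step 3, we have for large $n$
\begin{equation}\label{eq:summary}
\delta_\Gamma(m_n,z)\ge(1-3\eps)\ln n,\qquad
\delta_\Gamma(y_k,z)\le\begin{cases}4\eps&\text{if }k=1\text{ or }k>2\eps n,\\1+3\eps&\text{otherwise.}\end{cases}
\end{equation}
Since $\eps$ is arbitrary, Lemma \ref{lem:transfer} and a rescaling of the graphs complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:gnj}}\label{proof:gnj}

\emph{Upper bound.} Number the sample in the order used by GNJ, so that $Z=X_1$ is a medoid. The numbers $d_k=\delta(X_k,Z)$ are nondecreasing. By \eqref{eq:medoid}, their root mean square satisfies $n\bar d^{\,2}\le2V_n$.

Put $N=\lceil n/\ln n\rceil$. Then $d_N^2\le n\bar d^{\,2}/(n-N+1)=(1+O(1/\ln n))\,\bar d^{\,2}$. Inequality \eqref{eq:goal} with $r=d_N$ gives
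\[
\sigma_N^2\le\bar d^{\,2}\left(\ln^2n+O(\ln^{3/2}n)\right).
\]
For the remaining steps, we use \eqref{eq:step}, \eqref{eq:rough}, and \eqref{eq:S} for the whole sample. The weights $1/\max\{k,N\}$, $1\le k\le n$, are nonincreasing and sum to at most $1+\ln\ln n$. Chebyshev's sum inequality yields
\[
\sigma_n^2-\sigma_N^2\le\sum_{k=1}^n\frac{20\bar dH_nd_k+4d_k^2}{\max\{k,N\}}\le24\,\bar d^{\,2}H_n(1+\ln\ln n).
\]
Therefore $F_n(M_n)\le n\sigma_n^2\le\big(2\ln^2n+O(\ln^{3/2}n)\big)V_n$.

\medskip

\emph{Lower bound.} We pad the sample of Section \ref{proof:drift-lower} so that GNJ chooses the order $1,\ldots,n$. Let $\eps$ be small, put $\eta=\sqrt\eps$, and let $n$ be large. All constants implied by $O(\cdot)$ are absolute. Call an index $k\ge2$ \emph{late} if $k>2\eps n$, and \emph{early} otherwise. By \eqref{eq:summary}, the distance $a_k=\delta_\Gamma(y_k,y_1)$ is at most $1+7\eps$ for early $k$ and at most $8\eps$ for late $k$.

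Take new orthonormal vectors $f_0,f_2,\ldots,f_n$ and define
\[
x_1=(y_1,0),\qquad x_k=(y_k,C_kf_k)\ \text{ for early }k,\qquad x_k=\big(y_k,C_kf_k+f_0/\sqrt2\big)\ \text{ for late }k.
\]
Choose $C_k>0$ such that $\delta_\Gamma^2(x_k,x_1)=1+\eta+\eps k/n$. This is possible for small $\eps$. The distances from $x_1$ are strictly increasing, and $F_n(x_1)\le n(1+\eta+\eps)$.

For late $k$, we have $C_k^2\ge\frac12+\eta-O(\eps)$. Two different late points therefore have squared distance at least $1+2\eta-O(\eps)$. If $k$ is early and $l$ is late, their paddings are orthogonal and $\delta_\Gamma(y_k,y_l)\ge a_k-8\eps$. Hence $\delta_\Gamma^2(x_k,x_l)\ge2-O(\eps)$. For every $k\ge2$, it follows that
\[
F_n(x_k)\ge\big((1-2\eps)n-1\big)\big(1+2\eta-O(\eps)\big)>F_n(x_1).
\]
So $x_1$ is the unique medoid, and GNJ uses the order $1,\ldots,n$.

By \eqref{eq:summary}, the output has distance at least $(1-3\eps)\ln n-2$ from every sample point. At the point $(y_1,f_0/\sqrt2)$, the Fr\'echet function is at most $n(\frac12+O(\eta))$. The comparisons that determine the medoid and the order are strict, so they survive the transfer to graphs by Lemma \ref{lem:transfer}. The ratio is thus at least $(2-O(\eta))\ln^2n$ for all large $n$, and $\eta$ can be chosen arbitrarily small. \qed

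\subsection{Proof of Theorem \ref{thm:pac}}\label{proof:pac}

\emph{Step 1: Parameters.} Put $\rho_0=1$ and $t_0=1/2$. Define $\rho_{h+1}>0$ and choose a rational $t_{h+1}>0$ such that
\[
\rho_{h+1}^2=\rho_h^2+t_h^2,\qquad t_h^2+\tfrac12\rho_h^2-\tfrac18\le t_{h+1}^2<t_h^2+\tfrac12\rho_h^2.
\]
The sequence $t_h$ is strictly increasing, and $2t_1>\sqrt2$. The quantity $\rho_h^2-\frac14+\sqrt2\,t_h^2$ exceeds $1$ at $h=0$ and grows at least by the factor $1+1/\sqrt2=2^\theta$ in each step. Hence $\rho_{h+1}^2\ge2^{\theta h}/\sqrt2$.

\medskip

\emph{Step 2: Models.} We define models $(E_h,\Gamma_h)$ with distance $\delta_h$. Each comes with a signed permutation $J_h$ of order two that normalizes $\Gamma_h$, a list $S_h$ of $2^h$ unit vectors, and a point $m_h$. Note that $J_h$ preserves $\delta_h$ and fixes $0$.

Let $E_0=\R^2$, let $\Gamma_0$ be trivial, let $J_0$ swap the two coordinates, and let $S_0$ consist of the point $m_0=(1,0)$. Put $E_{h+1}=E_h\times E_h\times\R$. Let $\Gamma_{h+1}$ be generated by $\Gamma_h\times\Gamma_h$ and the involutions
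\[
\alpha(x,y,\tau)=(J_hx,\,y,\,2t_h-\tau),\qquad\beta(x,y,\tau)=(x,\,J_hy,\,-2t_h-\tau).
\]
The map $J_{h+1}(x,y,\tau)=(y,x,-\tau)$ conjugates $\alpha$ to $\beta$ and normalizes $\Gamma_{h+1}$. Let $S_{h+1}$ consist of the points $(x,0,0)$, where $x$ runs first through $S_h$ and then through $J_hS_h$. Put $m_{h+1}=(m_h,0,t_h)$.

Both $\alpha$ and $\beta$ normalize $\Gamma_h\times\Gamma_h$. So every element of $\Gamma_{h+1}$ is an alternating word $\omega$ in $\alpha,\beta$ followed by an element of $\Gamma_h\times\Gamma_h$. It acts on each of the first two blocks by an element of $\Gamma_h\cup\Gamma_hJ_h$. If $\omega$ has length $l$, it sends the last coordinate $0$ to $\pm2lt_h$, and it sends $-t_h$ into $-t_h+4t_h\Z$.

\medskip

\emph{Step 3: Induction.} We claim the following for all $h$:
\begin{enumerate}
\itemsep0em
\item[(a)] The run on $S_h$ along the balanced tree is unambiguous with output $m_h$. Each of its fusions joins two points at distance less than $2t_h$.
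\item[(b)] $\delta_h(m_h,0)\ge\rho_h$ and $\delta_h(m_h,J_hm_h)>2t_h$.
\item[(c)] Each point of $S_h$ has distance $1$ from $0$ and distance $\sqrt2$ from each point of $J_hS_h$. Two different points of $S_h$ have distance $1$ if they are sibling leaves, and $\sqrt2$ otherwise.
\end{enumerate}
The case $h=0$ is clear. Assume that the claims hold for $h$.

A nonempty word $\omega$ moves the last coordinate $0$ by at least $2t_h$. Hence the map $x\mapsto(x,0,0)$ preserves all distances below $2t_h$, as well as unique closest points at such distances. The runs on the two halves of $S_{h+1}$ are therefore unambiguous, with outputs $(m_h,0,0)$ and $(J_hm_h,0,0)$.

We align the second output to the first. If $\omega$ is empty or $\omega=\beta$, the first block contributes a distance greater than $2t_h$ by (b). If $\omega$ has length at least two, the last coordinate contributes at least $4t_h$. If $\omega=\alpha$, the distance is at least $2t_h$, with equality only at the point $(m_h,0,2t_h)$. This is the unique closest point, and the fusion gives $m_{h+1}$. This proves (a).

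For (b), we compare block by block. An orbit point of $0$ differs from $m_{h+1}$ by at least $\rho_h$ in the first block and by at least $t_h$ in the last. An orbit point of $J_{h+1}m_{h+1}=(0,m_h,-t_h)$ differs from $m_{h+1}$ by at least $\rho_h$, $\rho_h$, and $2t_h$ in the three blocks. Since $2\rho_h^2+4t_h^2>4t_{h+1}^2$, claim (b) follows.

The same comparison gives the first sentence of (c). For $h=0$, the second sentence follows from the alignment just computed, because $2t_0=1$. For $h\ge1$, it follows from the induction hypothesis, because $\sqrt2<2t_h$.

\medskip

\emph{Step 4: Forcing the tree.} Choose $h$ with $N=2^h\le n<2N$. Take new orthonormal vectors $f$ and $f_A$, where $A$ runs through the nodes of the balanced tree. Pad the $i$-th point of $S_h$ by
\[
\sum_{A\ni i}2^{-\operatorname{height}(A)}f_A,
\]
which has squared norm less than $4/3$. By (c), the distance between two padded points is a strictly increasing function of the height of their lowest common ancestor. All these distances are less than $3$. The distance of each padded point from $z=(0,3f)$ lies strictly between $3$ and $4$.

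Apply Lemma \ref{lem:transfer} with an error below $1$ that is small enough to preserve these strict inequalities. Then add $n-N$ copies of the graph $Z$ to the sample. Single, average, and complete linkage all merge these copies first, then build the balanced tree on the other graphs, and join the two clusters last.

The balanced tree yields a graph $M'$ with $\delta(M',Z)\ge\rho_h-1$. It has weight more than $1/2$ in the last fusion, so the output satisfies $\delta(M,Z)\ge(\rho_h-1)/2$. All sample graphs lie in $\mathcal B(Z,4)$. For large $n$, we conclude from Step 1 that
\[
\frac{F_n(M)}{V_n}\ge\frac{(\rho_h/2-5)^2}{16}\ge c\,n^\theta.
\]
\qed

\end{document}
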